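# Learned Covariance Compression: Statistical and Computational Thresholds for Oracle Efficiency in Tensor Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-effects models with tensor covariates have a random-effects covariance that is expensive to estimate. The CoMET model of Sarkar, Khare and Srivastava replaces it by a mode-wise random compression, which in simulations performs about as well as an oracle that knows the covariance. We determine when the oracle can be matched. Consider $n$ subjects with $m$ observations each, Gaussian random-effects covariates of order $D\ge2$ and side length $q$, and an unknown separable covariance. We first show that random compression to dimensions $o(q)$ can lose an arbitrarily large factor in efficiency, however large $n$ is. We then learn the projections from the data. For $m\le q^{D/2-\varepsilon}$, a polynomial-time algorithm attains the oracle's fixed-effects variance, including its constant, for every separable covariance of bounded trace once

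$$n\gg n_{\rm c}=q^D/m^{2-2/D}.$$

No rank or eigengap condition is needed. A matching lower bound shows that, for $n\ll n_{\rm c}$, estimators of low degree in the random-effects covariates gain nothing from those covariates in the worst case. Without computational restrictions, and for $m=o(q)$, the threshold is only $n\asymp q$ up to logarithms. Efficient fixed-effects inference therefore has a statistical–computational gap, in the low-degree sense, already for matrix covariates.

Keywords: efficiency; low-degree polynomials; mixed-effects model; random projection; separable covariance

## 1 Introduction

A main reason to model within-cluster dependence is that correct weighting makes fixed-effects estimates more precise. With tensor-valued random slopes, the weights depend on a high-dimensional covariance. Sarkar, Khare and Srivastava (2026) regard full Bayesian inference on this covariance as computationally prohibitive, and their Compressed Mixed-Effects Tensor (CoMET) model compresses each mode with a random matrix. Their empirical benchmark is an oracle that is given the true covariance. This raises two questions. Can compression match the oracle? And is the computational difficulty a property of the problem, or only of existing algorithms?

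Existing theory for these models does not answer either question. Sarkar et al. (2025, 2026) prove that the prediction risk vanishes when the variance of the random-effects covariates decays quickly. Proxy-covariance methods provide convergence rates and valid tests (Fan and Li, 2012; Bradic et al., 2020; Li et al., 2022). Hultman and Srivastava (2025) estimate a separable covariance with a regularized EM algorithm. In the design studied here, however, least squares already has the right rate. The benefit of modeling the random effects lies in the constant, which can be very large, so we study that constant.

Our algorithm draws on the literature on structured covariances. Partial traces and alternating mode-wise updates are standard for fully observed tensors (Dutilleul, 1999; McCormack and Hoff, 2023; Tang, Yuan and Zhang, 2023). Lee et al. (2021) use partial traces to initialize low-rank phase retrieval, where their result for Gaussian measurements requires a prior estimate of one subspace. Kong et al. (2020) use within-cluster cross-products to learn a subspace of regression coefficients. In our problem each random-effects tensor is seen through only $m$ scalar responses, and its covariance can have any spectrum.

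Our computational lower bound belongs to the low-degree estimation framework of Schramm and Wein (2022); see Wein (2025) for a survey. Related bounds are known for tensor regression (Luo and Zhang, 2024) and tensor PCA (Fu and Sohn, 2026). They concern detecting or recovering a high-dimensional signal. Our target is a scalar that is easy to estimate at the parametric rate, and computation limits its asymptotic variance. The proof combines the van Trees identity (Gill and Levit, 1995) with integration by parts on the orthogonal group, in the manner of Schwinger–Dyson equations (Collins et al., 2009).

We make three contributions. Theorem 3.1 shows that random compression, including ensembles of projections, can be arbitrarily inefficient. Theorem 3.2 shows that learned compression matches the oracle, in polynomial time above $n_{\rm c}$ and in exponential time above $q\log^8q$. Theorem 3.3 gives the corresponding lower bounds. To our knowledge, neither threshold was previously known. Section 2 describes the method, Section 3 states the results, and the supplementary material contains all proofs.

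## 2 Methodology

### 2.1 Background

After vectorization, the scalar-on-tensor mixed model is

$$y_i=X_i\beta+Z_ia_i+\epsilon_i,\qquad a_i\sim\mathcal N(0,\Sigma),\quad \epsilon_i\sim\mathcal N(0,\tau^2I_m),\quad \Sigma=\Sigma_D\otimes\cdots\otimes\Sigma_1, \tag{1}$$

for $i=1,\dots,n$. The covariates, random effects and errors are mutually independent. Here $X_i\in\mathbb R^{m\times p^*}$, the matrix $Z_i\in\mathbb R^{m\times q^*}$ has rows $z_{ij}^\top$, each $\Sigma_d$ is $q\times q$, $q^*=q^D$, and $N=nm$. We absorb into $\Sigma$ the factor $\tau^2$ used by Sarkar et al. (2026). For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms.

The marginal covariance of $y_i$ is $V_i=\tau^2I_m+Z_i\Sigma Z_i^\top$. CoMET draws independent Gaussian matrices $S_d\in\mathbb R^{k\times q}$ and sets $S^*=S_D\otimes\cdots\otimes S_1$. It replaces $\Sigma$ by $S^{*\top}\Psi S^*$, where $\Psi$ is an unknown separable matrix. Its likelihood therefore depends on $Z_i$ only through the compressed covariates $Z_iS^{*\top}$.

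Two benchmarks appear throughout:

$$J=\frac1m\,\mathbb E\operatorname{tr}V_i^{-1},\qquad J_0=\mathbb E\,\frac1{\tau^2+\|a_i\|^2}. \tag{2}$$

For standard Gaussian covariates and a unit vector $c$, the oracle's asymptotic variance for $\psi=c^\top\beta$ is $1/(NJ)$. An analyst who discards $Z$, but is told each subject's residual variance $\tau^2+\|a_i\|^2$, has variance $1/(NJ_0)$.

The two can be far apart. Suppose that $\tau^2=1$, $\operatorname{tr}\Sigma=\kappa$ and $\operatorname{rank}\Sigma\le m/2$. At least half of the eigenvalues of $V_i$ equal one, so $J\ge1/2$. By convexity, $J_0\le\mathbb E(1+\kappa\chi_1^2)^{-1}\le\{\pi/(2\kappa)\}^{1/2}$. Hence

$$J_0/J\le(2\pi/\kappa)^{1/2}. \tag{3}$$

### 2.2 Learning the Mode-Wise Projections

Let $\tilde\beta$ be a pilot estimate computed from $o(n)$ subjects. From the other subjects, set aside $D+2$ disjoint batches of size $b$, numbered $0,\dots,D+1$. For a batch with residuals $e_i=y_i-X_i\tilde\beta$, define

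$$M=\frac1{bm(m-1)}\sum_i\sum_{j\ne l}e_{ij}e_{il}\,z_{ij}z_{il}^\top .$$

This matrix is unbiased for $\Sigma$. Given positive semidefinite $q\times q$ filters $F_1,\dots,F_D$, define its mode-$d$ contraction $M_d$ by

$$\langle M_d,G\rangle=\langle M,\ F_D\otimes\cdots\otimes F_{d+1}\otimes G\otimes F_{d-1}\otimes\cdots\otimes F_1\rangle\quad\text{for all }G\in\mathbb R^{q\times q}.$$

The mean of $M_d$ is a multiple of $\Sigma_d$, and the multiple grows as the other filters align with their factors. Learning one mode thus makes the remaining modes easier to learn. Write $(\cdot)_+$ for the positive part of a symmetric matrix. Set $\nu=C_0m^{-1}(q/b)^{1/2}$, where $C_0$ is the constant in Lemma B.1.

**Algorithm 1 (learned compression).**

1. Set $F_d=I_q/\sqrt q$ for every $d$.
2. For $t=1,\dots,D$, use batch $t$ to compute $\hat A_d=(M_d-\nu I)_+$ for every $d$. Then replace each $F_d$ by $(F_d+\hat A_d/\|\hat A_d\|_F)/2$, with $0/0=0$.
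3. Use batch $D+1$ to compute the $\hat A_d$ again, together with $\hat g=\langle M,F_D\otimes\cdots\otimes F_1\rangle+\nu$. Let $\hat A_d^{(k)}$ retain the $k$ leading eigenpairs of $\hat A_d$. Set
$$\hat\Sigma=\hat g^{\,1-D}\,\hat A_D^{(k)}\otimes\cdots\otimes\hat A_1^{(k)},\qquad \hat\tau^2=\frac1{bm}\sum_i\|e_i\|^2-\operatorname{tr}\hat\Sigma .$$
4. Unless $\hat g>0$, $\operatorname{tr}\hat\Sigma\le2\kappa$ and $\hat\tau^2\in[1/2,3\kappa]$, reset $(\hat\Sigma,\hat\tau^2)=(0,1)$. Here $\kappa$ is the bound in (A2) below.

The matrix $M$ is never formed. Given the residuals, the algorithm takes $O(bmq^{D+1})$ operations. Its output has CoMET's form, with the leading eigenvectors of $\hat A_d$ as the rows of $S_d$.

We also consider an *exhaustive start*, which takes exponential time. Fix a $1/4$-net of the unit sphere of $\mathbb R^q$ with at most $9^q$ points. In place of step 1, take $F_d=v_dv_d^\top$, where the net points $v_1,\dots,v_D$ maximize $\langle M,v_Dv_D^\top\otimes\cdots\otimes v_1v_1^\top\rangle$ on batch $0$.

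### 2.3 Fixed-Effects Inference using Learned Compression

Stack the unused subjects into $(y,X)$. Put $W_i=\hat\tau^2I_m+Z_i\hat\Sigma Z_i^\top$ and $K=\operatorname{diag}(W_i^{-1})$. For any $p^*$, the one-step estimator of $\psi$ is

$$\hat\psi=c^\top\tilde\beta+\frac{c^\top X^\top K(y-X\tilde\beta)}{\operatorname{tr}K}. \tag{4}$$

When $p^*=o(N)$, a flat prior gives the compressed posterior

$$\beta\mid\text{data}\sim\mathcal N\{(X^\top KX)^{-1}X^\top Ky,\ (X^\top KX)^{-1}\}. \tag{5}$$

The oracle posterior is (5) computed from all $n$ subjects, with $V_i$ in place of $W_i$.

## 3 Theoretical Properties

Limits are taken as $n,q\to\infty$, with $D\ge2$ and $\kappa\ge1$ fixed. All other quantities may vary along the sequence. We use the following assumptions.

- **(A1)** The entries of the $X_i$ and $Z_i$ are independent standard Gaussians, and $2\le m\le q^*$.
- **(A2)** The factors $\Sigma_d$ are positive semidefinite, $\operatorname{tr}\Sigma\le\kappa$, and $1\le\tau^2\le\kappa$.
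- **(A3)** The pilot satisfies $\mathbb E\|\tilde\beta-\beta\|^2\to0$.

Assumption (A1) is the independent Gaussian design of Sarkar et al. (2026), without their decay condition on the variance of $Z$. Assumption (A2) bounds the variance that the random effects contribute to one response. It does not otherwise restrict the spectrum. Least squares satisfies (A3) when $p^*=o(N)$. A sparse or low-rank pilot can be used when $p^*\gg N$, and no rate is required of it.

The lower bounds hold in the submodel

$$\beta=\psi c,\qquad \psi\sim\mathcal N(0,1), \tag{6}$$

where $c$ is a known unit vector. Since $c$ can be a tensor with one nonzero entry, sparsity or low rank of the fixed effects does not avoid them.

**Theorem 3.1 (random compression).** *Assume (A1), (A2) and (6). Let $\hat\psi$ be any estimator that depends on $Z$ only through the compressed covariates from $T$ independent CoMET projections. It may also use $X$, $y$, the projections and the true $(\Sigma,\tau^2)$. Then, for every $n$,*

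$$\mathbb E(\hat\psi-\psi)^2\ge\big[1+N\{J_0+\kappa T(k/q)^D\}\big]^{-1}.$$

The theorem covers CoMET under any prior, as well as averages over projections. If $T(k/q)^D\to0$, as it does for one projection with the default $k=O(\log q)$, the efficiency relative to the oracle is at most $J_0/J+o(1)$. By (3), this can be arbitrarily small, even when $\Sigma$ has rank one. Learning the projections removes the loss.

**Theorem 3.2 (learned compression).** *Assume (A1)–(A3) and $b=o(n)$, and let either $k=q$ or $k/m\to\infty$. Put $n_{\rm c}=q^D/m^{2-2/D}$. Suppose that*

$$b/(n_{\rm c}+q\log^8q)\to\infty,$$

*or that the exhaustive start is used and $b/(q\log^8q)\to\infty$. Then the following hold.*

*(a) For each unused subject, $\mathbb E\|W_i-V_i\|_1=o(m)$.*

*(b) The estimator (4) satisfies $NJ\,\mathbb E(\hat\psi-\psi)^2\to1$.*

*(c) If $p^*=o(N)$, the total variation distance between the laws of $\psi$ under (5) and under the oracle posterior tends to zero in probability. Equal-tailed credible intervals have asymptotically nominal coverage and the oracle's length.*

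A suitable batch size exists whenever $n\gg n_{\rm c}+q\log^8q$, or $n\gg q\log^8q$ for the exhaustive start. If $m\le q^{D/2-\varepsilon}$ for a fixed $\varepsilon>0$, the first condition is just $n\gg n_{\rm c}$. The sufficient compression dimension depends on the cluster size and not on $q$.

For the converse, let $\tau^2=1$ and draw

$$\Sigma=\kappa\,\rho_D\otimes\cdots\otimes\rho_1,\qquad\rho_d=P_d/r_d, \tag{7}$$

where the $P_d$ are independent, uniformly distributed orthogonal projectors of ranks $r_d$. The values of $J$ and $J_0$ do not depend on the draw.

**Theorem 3.3 (lower bounds).** *Assume (A1), (6) and (7). In each of the following cases,*

$$\liminf\ NJ_0\,\mathbb E(\hat\psi-\psi)^2\ge1 .$$

*(a) The ranks are $(\lfloor m/2\rfloor,1,\dots,1)$, $n+m=o(q)$, and $\hat\psi$ is any estimator.*

*(b) All ranks equal $r=\lfloor(m/2)^{1/D}\rfloor$. The estimator $\hat\psi$ is a polynomial of degree at most $L\ge1$ in the entries of $Z_1,\dots,Z_n$, whose coefficients are arbitrary measurable functions of $(X,y)$, and*

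$$L^{2D+6}\max\{n/n_{\rm c},\ m^2/q^*\}\to0. \tag{8}$$

In both cases $\operatorname{rank}\Sigma\le m/2$, so (3) applies. If $m\le q^{D/2-\varepsilon}$, part (b) excludes every fixed degree as soon as $n\ll n_{\rm c}$, with no logarithmic gap to Theorem 3.2. If also $n\le n_{\rm c}q^{-\varepsilon}$, it excludes degrees up to a power of $q$.

For matrix covariates with $m\le q^{1-\varepsilon}$, the two thresholds are therefore about $q$ and $q^2/m$ subjects. For bounded cluster sizes, $n_{\rm c}$ has the order of the vectorized dimension $q^*$. In that case separability lowers the statistical requirement to about $q$ subjects, but low-degree estimators still need order $q^*$.

The exponent of $m$ has a simple explanation. Weighting matters only if $\|\Sigma\|_F^2\gtrsim1/m$. Some trace-normalized factor then has an eigenvalue of order at least $m^{-1/D}$, while the noise in a partial trace of $M$ has order $\{q^*/(bm^2)\}^{1/2}$. The two are equal at $b=n_{\rm c}$. The proof of Theorem 3.2 shows that the remaining modes cost no more than this first one.

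## 4 Discussion

The results support CoMET's premise that the covariance is a computational bottleneck, and they support its mode-wise compressed form. They also show that, for efficiency with $k\ll q$, the projections cannot simply be drawn at random. This does not conflict with CoMET's simulations. There the leading eigenvalue of $\Sigma$ carries about 27% of the trace and every other eigenvalue less than 1%, which is far from the concentrated spectra in (3).

Theorem 3.3(b) is unconditional for the stated class of estimators. Reading it as a barrier for all polynomial-time algorithms is the usual low-degree heuristic, which has exceptions in other problems (Jia and Vijayaraghavan, 2026). We do not prove that stronger statement, nor do we claim that Algorithm 1 is itself a polynomial.

Our analysis uses independent Gaussian designs, balanced clusters and equal mode dimensions. The posterior in Theorem 3.2(c) uses a plug-in covariance and a flat prior. The case $Z=X$, shrinkage priors, and the thresholds for larger cluster sizes remain open.

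## References

Bradic, J., Claeskens, G. and Gueuning, T. (2020). Fixed effects testing in high-dimensional linear mixed models. *J. Amer. Statist. Assoc.* 115.

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.

Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. *Ann. Statist.* 40.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hultman, I. and Srivastava, S. (2025). Regularized parameter estimation in mixed model trace regression. arXiv:2503.13782.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

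Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020). Meta-learning for mixed linear regression. *ICML*.

Lee, K., Bahmani, S., Eldar, Y. C. and Romberg, J. (2021). Phase retrieval of low-rank matrices by anchored regression. *Inf. Inference* 10.

Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. *J. Amer. Statist. Assoc.* 117.

Luo, Y. and Zhang, A. R. (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Ann. Statist.* 52.

McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Sarkar, S., Khare, K. and Srivastava, S. (2025). Bayesian compressed mixed-effects models. arXiv:2507.16961.

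Sarkar, S., Khare, K. and Srivastava, S. (2026). CoMET: a compressed Bayesian mixed-effects model for high-dimensional tensors. arXiv:2602.19236.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Tang, R., Yuan, M. and Zhang, A. R. (2023). Mode-wise principal subspace pursuit and matrix spiked covariance model. arXiv:2307.00575.

Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.

# Supplementary Material

Constants $C$, and those implicit in $\lesssim$, depend only on $(\kappa,D)$. We use two standard facts.

The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$ and a symmetric matrix $A$, with probability at least $1-2e^{-t}$,

$$|g^\top Ag-\operatorname{tr}A|\le C(\|A\|_F\sqrt t+\|A\|t). \tag{9}$$

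The second is Gaussian conditioning. Let $e_i$ equal $Z_ia_i$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, and put $s_i=\sigma^2+\|a_i\|^2$. Then $\bar e_i=e_i/\sqrt{s_i}$ is standard Gaussian and independent of $a_i$. Moreover,

$$Z_i=e_ia_i^\top/s_i+\Xi_i, \tag{10}$$

where, given $(a_i,e_i)$, the rows of $\Xi_i$ are independent $\mathcal N(0,I-a_ia_i^\top/s_i)$ vectors.

## A Proof of Theorem 3.1

Let $P$ project onto the span of the rows of all $T$ matrices $S^*$. Its law is invariant under conjugation by $O_D\otimes\cdots\otimes O_1$ for orthogonal $O_d$. Sign changes show that $\mathbb EP$ is diagonal, and permutations show that its diagonal is constant. Since $\operatorname{rank}P\le Tk^D$, we get $\mathbb E\|Pa_i\|^2\le\kappa T(k/q)^D$.

Reveal all $a_i$ and $Z_iP$ to the estimator. Given the projections, $Z_i(I-P)$ is independent of $Z_iP$. Conditionally on the revealed variables, $X$ and $\psi$, we therefore have

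$$y_i-Z_iPa_i\sim\mathcal N(\psi X_ic,\ s_i'I_m),\qquad s_i'=\tau^2+\|(I-P)a_i\|^2,$$

independently over $i$. The posterior variance of $\psi$ is $(1+\sum_i\|X_ic\|^2/s_i')^{-1}$. Because $s_i'\ge1$, we have $\mathbb E(1/s_i')\le J_0+\mathbb E\|Pa_i\|^2$. Jensen's inequality gives the result. ∎

## B Oracle Efficiency of Learned Compression

### B.1 Proof of Theorem 3.2

**Part (a).** Condition on the pilot. By (A1), the batch residuals satisfy (10) with $\sigma^2=\tau^2+\|\tilde\beta-\beta\|^2$. By (A3), we may assume $\sigma^2\le\kappa+1$. Put $\delta=C_0(q/b)^{1/2}\log^4b$. The hypotheses give $\delta\to0$ and $m\nu\to0$.

Write $\Sigma=\theta\,\rho_D\otimes\cdots\otimes\rho_1$ with $\operatorname{tr}\rho_d=1$, and define

$$\pi_d=\|\rho_d\|_F^2\in[1/q,1],\quad \lambda_d=\langle F_d,\rho_d\rangle,\quad \gamma_d=\theta\prod_{e\ne d}\lambda_e,\quad g=\theta\prod_d\lambda_d .$$

The filters are always positive semidefinite with $\|F_d\|_F\le1$. Given the earlier batches, $M_d$ has mean $A_d=\gamma_d\rho_d$. By Lemma B.1, with probability tending to one, every round satisfies

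$$\pm(M_d-A_d)\preceq\delta A_d+\nu I\quad\text{for all }d, \tag{11}$$

and the last round satisfies $(1-\delta)g<\hat g\le(1+\delta)g+2\nu$. We work on this event.

Since $\prod_d\gamma_d=\theta g^{D-1}$, Lemma B.2(i) gives

$$\operatorname{tr}\hat\Sigma\le\{1+o(1)\}\theta,\qquad\|\hat\Sigma\|_F\le\{1+o(1)\}\|\Sigma\|_F. \tag{12}$$

We claim that

$$\hat\Sigma-\Sigma=\Delta_1+\Delta_2,\qquad\|\Delta_1\|_1+\sqrt m\,\|\Delta_2\|_F=o(1), \tag{13}$$

for symmetric $\Delta_1,\Delta_2$. If $\theta\to0$ or $m\|\Sigma\|_F^2\to0$, this follows from (12). By passing to subsequences, we may therefore assume that $\theta\gtrsim1$ and $\prod_d\pi_d\gtrsim1/m$. Until (13) is established, implicit constants may depend on the subsequence.

*Aligning the filters.* Call mode $d$ aligned if $\lambda_d\gtrsim\sqrt{\pi_d}$. An update can at most halve $\lambda_d$, so alignment persists through the $D$ rounds. Lemma B.2(ii) gives

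$$\|\hat A_d-A_d\|_F^2/\|A_d\|_F^2\le5\delta+4\nu/(\gamma_d\pi_d).$$

Mode $d$ thus becomes aligned in any round in which $\nu=o(\gamma_d\pi_d)$.

Consider the standard start, for which $\lambda_d\gtrsim q^{-1/2}$ throughout. Order the modes so that $\pi_1\ge\dots\ge\pi_D$. Then $\pi_1\cdots\pi_j\gtrsim m^{-j/D}$ for each $j$. If modes $1,\dots,j-1$ are aligned before round $j$, then

$$(\gamma_j\pi_j)^2\gtrsim(\pi_1\cdots\pi_j)\,\pi_j\,q^{j-D}.$$

For $j=1$, the right side is $\gtrsim m^{-2/D}q^{1-D}$. For $j\ge2$, the bounds $\pi_j\ge1/q$ and $m\le q^D$ show that it is

$$\gtrsim m^{-j/D}q^{j-D-1}=m^{-2/D}q^{1-D}(q/m^{1/D})^{j-2}\ge m^{-2/D}q^{1-D}.$$

On the other hand, $\nu^2=C_0^2(n_{\rm c}/b)\,m^{-2/D}q^{1-D}$ is of smaller order. By induction, all modes are aligned after $D$ rounds.

For the exhaustive start, some choice of net points has

$$g\gtrsim\theta\prod_d\|\rho_d\|\ge\theta\prod_d\pi_d\gtrsim1/m\gg\nu .$$

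Apply Lemma B.1 to all products of net points. With probability tending to one, the selected filters also have $g\gtrsim\theta\prod_d\|\rho_d\|$. Each $\lambda_d$ is at most $\|\rho_d\|$, so $\lambda_d\gtrsim\|\rho_d\|\ge\pi_d$ for every $d$. Hence $\gamma_d\pi_d\gtrsim1/m\gg\nu$, and the first round aligns every mode.

*The final round.* Alignment gives $\gamma_d\asymp\theta\prod_{e\ne d}\sqrt{\pi_e}$ and $g\gtrsim m^{-1/2}\gg\nu$. In particular, $\hat g/g\to1$. Put $\hat\rho_d=\hat A_d^{(k)}/\gamma_d$, so that

$$\hat\Sigma=(g/\hat g)^{D-1}\,\theta\,\hat\rho_D\otimes\cdots\otimes\hat\rho_1 .$$

Dropping the factor $(g/\hat g)^{D-1}$ changes this matrix by $o(1)$ in trace norm.

Truncation changes $\hat A_d$ by at most $\operatorname{tr}\hat A_d/\sqrt k\le2\kappa/\sqrt k$ in Frobenius norm, and does nothing if $k=q$. Lemma B.2(iii) therefore gives

$$\hat\rho_d-\rho_d=E_{d1}+E_{d2},\qquad\|E_{d1}\|_1\le6\delta,\qquad\gamma_d\|E_{d2}\|_F=o(m^{-1/2}).$$

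Telescope the difference of the two Kronecker products. In the $d$th term, the product of the other factors has trace norm $O(1)$ and Frobenius norm $O(\prod_{e\ne d}\sqrt{\pi_e})=O(\gamma_d/\theta)$, by Lemma B.2(i). This proves (13).

*From $\hat\Sigma$ to $W_i$.* For a fixed symmetric $\Delta$, put $R(\Delta)=Z_i\Delta Z_i^\top-(\operatorname{tr}\Delta)I_m$. The spectral decomposition of $\Delta$ gives $\mathbb E\|R(\Delta)\|_1\le2m\|\Delta\|_1$. Also $\mathbb E\|R(\Delta)\|_F^2=m(m+1)\|\Delta\|_F^2$, so $\mathbb E\|R(\Delta)\|_1\le2m^{3/2}\|\Delta\|_F$.

The mean squared residual in step 3 is $\tau^2+\theta+o_P(1)$. Together with (12), this shows that step 4 makes no change with probability tending to one. In that case

$$W_i-V_i=R(\hat\Sigma-\Sigma)+o_P(1)I_m .$$

By (13), the conditional expectation of $\|W_i-V_i\|_1/m$ given $(\hat\Sigma,\hat\tau^2)$ tends to zero in probability. Step 4 keeps it bounded, and (a) follows.

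**Part (b).** Let $W$ and $V$ be the block-diagonal matrices for the $N'=\{1-o(1)\}N$ unused observations. Since $\|K\|\le2$ and $\|V^{-1}\|\le1$,

$$|\operatorname{tr}KVK-\operatorname{tr}K|+|\operatorname{tr}K-\operatorname{tr}V^{-1}|\le6\|W-V\|_1=o_P(N).$$

Chebyshev's inequality gives $\operatorname{tr}V^{-1}=NJ+o_P(N)$, and Jensen's inequality gives $J\ge1/(2\kappa)$.

Put $h=\beta-\tilde\beta$. Given $Z$ and the subjects already used, (4) is unbiased with variance

$$\frac{\operatorname{tr}KVK+\{\|h\|^2+(c^\top h)^2\}\operatorname{tr}K^2}{(\operatorname{tr}K)^2}.$$

We have $\operatorname{tr}K\ge N'^2/\operatorname{tr}W$, $\operatorname{tr}KVK\le4\operatorname{tr}V$ and $\operatorname{tr}K^2\le4N'$. By step 4, each moment of $\operatorname{tr}W/N'$ and $\operatorname{tr}V/N'$ is bounded, conditionally on the used subjects. The terms involving $h$ therefore have expectation $o(1/N)$, by (A3). The remaining term, multiplied by $NJ$, is uniformly integrable and tends to one in probability. This proves (b).

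**Part (c).** Put $G=X^\top KX$ and $G_0=X^\top V^{-1}X$. The matrix $X$ is independent of $(K,V)$. Inequality (9) and a union bound over a $1/4$-net show that $G/(NJ)$ and $G_0/(NJ)$ both tend to $I$ in operator norm, in probability.

Given the design and the used subjects, the mean of (5) has covariance $\Omega=G^{-1}X^\top KVKXG^{-1}$. By (a),

$$\mathbb E|\operatorname{tr}X^\top(KVK-K)X|\le4p^*\,\mathbb E\|V-W\|_1=o(p^*N).$$

It follows that $\operatorname{tr}(\Omega-G_0^{-1})=o_P(p^*/N)$.

By the Gauss–Markov identity, $\Omega-G_0^{-1}$ is the covariance of the difference between the mean of (5) and the oracle mean on the same subjects. This matrix is positive semidefinite, and its law is invariant under orthogonal conjugation. Given its trace, its quadratic form at $c$ thus has expectation equal to the trace divided by $p^*$. The two posterior means of $\psi$ consequently differ by $o_P(N^{-1/2})$. The same argument compares the oracle on the unused subjects with the oracle on all subjects.

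Both posterior laws of $\psi$ are Gaussian with variance $\{1+o_P(1)\}/(NJ)$, so they merge in total variation. The oracle's standardized error is exactly standard Gaussian, which gives the coverage statement. ∎

### B.2 Auxiliary Lemmas

**Lemma B.1.** *Suppose that $1\le\sigma^2\le\kappa+1$ and $b/(q\log^8q)\to\infty$. There is $C_0=C_0(\kappa,D)$ with the following property. For any fixed family of at most $9^{Dq}$ positive semidefinite matrices $H$ with $\|H\|_F\le1$, with probability tending to one uniformly over such families, every member satisfies*

$$|\langle M-\Sigma,H\rangle|\le(\delta\langle\Sigma,H\rangle+\nu)/2 .$$

*In particular, (11) holds with probability tending to one for fixed filters.*

*Proof.* Put $\chi_i=\|\bar e_i\|^2/m$. Let $\Omega_i$ be $e_ie_i^\top/\{m(m-1)\}$ with its diagonal set to zero. Then $M=b^{-1}\sum_iZ_i^\top\Omega_iZ_i$ and $\|\Omega_i\|_F\le2s_i\chi_i/m$. The variable $\omega_i=e_i^\top\Omega_ie_i/s_i^2$ depends only on $\bar e_i$, has mean one, and lies in $[0,2\chi_i^2]$.

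Exponential tail bounds and Chebyshev's inequality show that, with probability tending to one,

$$\max_i(s_i+\chi_i)\le C\log b,\qquad\sum_is_i^2\chi_i^2\le Cb,\qquad\Big|b^{-1}\sum_i\omega_i-1\Big|\le\sqrt{q/b}.$$

Fix $H$ and put $\mu=\langle\Sigma,H\rangle$. By (10),

$$\langle M,H\rangle=\frac1b\sum_i\omega_i\,a_i^\top Ha_i+\frac2b\sum_i\frac{e_i^\top\Omega_i\Xi_iHa_i}{s_i}+\frac1b\sum_i\operatorname{tr}(\Xi_i^\top\Omega_i\Xi_iH).$$

Within the preceding event, each of the following bounds fails with probability at most $2e^{-3Dq}$.

For the first term, condition on the $\bar e_i$ and apply (9). Since $\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\le\mu$, this term is within $C\mu\sqrt{q/b}\log^2b$ of $\mu$. The same argument with unit weights gives $b^{-1}\sum_ia_i^\top Ha_i\le2\mu$.

Given all $(a_i,e_i)$, the second term is centered Gaussian. Since $H^2\preceq H$, its variance is at most

$$\frac{16}{b^2m}\sum_is_i\chi_i^3\,a_i^\top Ha_i\le\frac{C\mu\log^4b}{bm}.$$

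Its absolute value is thus at most $C\sqrt{q/b}\,(\mu\log^4b+1/m)$.

The third term is conditionally centered because $\operatorname{tr}\Omega_i=0$. As a Gaussian quadratic form, it has Frobenius norm at most $C/(m\sqrt b)$ and operator norm at most $C\log^2b/(mb)$. By (9), its absolute value is at most $C\sqrt{q/b}/m$.

A union bound proves the first assertion, since $9^{Dq}e^{-3Dq}\to0$.

For (11), put $B=\delta A_d+\nu I$. For each $u$ in a $1/4$-net, let $v$ be the unit vector along $B^{-1/2}u$. Take $H$ to have $vv^\top$ in mode $d$ and the filters in the other modes. Then $|u^\top B^{-1/2}(M_d-A_d)B^{-1/2}u|\le1/2$ on the net, so this matrix has operator norm at most one. ∎

**Lemma B.2.** *Let $A\succeq0$, $0<\delta\le1$ and $\nu>0$. Suppose that $Y$ is symmetric and $\pm(Y-A)\preceq\delta A+\nu I$. Then $\hat A=(Y-\nu I)_+$ satisfies:*

*(i) $\operatorname{tr}\hat A\le(1+\delta)\operatorname{tr}A$ and $\|\hat A\|_F\le(1+\delta)\|A\|_F$;*

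*(ii) $\|\hat A-A\|_F^2\le5\delta\|A\|_F^2+4\nu\operatorname{tr}A$;*

*(iii) $\hat A-A=E_1+E_2$ for symmetric matrices with $\|E_1\|_1\le6\delta\operatorname{tr}A$ and $\|E_2\|_F^2\le27\nu\operatorname{tr}A$.*

*Proof.* Since $Y-\nu I\preceq(1+\delta)A$, the ordered eigenvalues of $\hat A$ are at most those of $(1+\delta)A$. This gives (i). Also $\hat A\succeq(1-\delta)A-2\nu I$, so $\langle\hat A,A\rangle\ge(1-\delta)\|A\|_F^2-2\nu\operatorname{tr}A$. Expanding the square gives (ii).

For (iii), write $Y-A=B^{1/2}GB^{1/2}$ with $B=\delta A+\nu I$ and $\|G\|\le1$. Let $\Pi$ be the spectral projector of $B$ for eigenvalues at least $2\nu$. Then $\operatorname{tr}\Pi B\le2\delta\operatorname{tr}A$.

The block $\Pi(Y-A)\Pi$ has trace norm at most $\operatorname{tr}\Pi B$. Each off-diagonal block has trace norm at most $\sqrt{2\nu}\operatorname{tr}\Pi B^{1/2}\le\operatorname{tr}\Pi B$. Let $E_1$ be the sum of these three blocks.

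The remaining block has operator norm at most $2\nu$. Since $Y\succeq-\nu I$, we also have $\|\hat A-Y\|\le\nu$. Thus $\|E_2\|\le3\nu$. The triangle inequality and (i) give $\|E_2\|_1\le9\operatorname{tr}A$, and $\|E_2\|_F^2\le\|E_2\|\,\|E_2\|_1$ finishes the proof. ∎

## C Statistical and Computational Lower Bounds

### C.1 Proof of Theorem 3.3

In this section $e_i=Z_ia_i+\epsilon_i$, $s_i=1+\|a_i\|^2$, $u_i=a_i/\|a_i\|$ and $\rho=\rho_D\otimes\cdots\otimes\rho_1$. We write $\|f\|_2$ for the $L^2$ norm of a random variable, using the Frobenius norm for tensor values.

Let $\mathcal F$ be generated by all $(e_i,s_i)$. Because $\Sigma$ is a fixed multiple of a projector of fixed rank, $\mathcal F$ is independent of the projectors and the directions $u_i$. Given the projectors, the $u_i$ are independent and uniform on the unit sphere of the range of $\rho$. By (10),

$$\eta_{ij}:=\epsilon_{ij}-e_{ij}/s_i=-(\Xi_ia_i)_j .$$

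Given all $(a_i,e_i)$, this variable is centered Gaussian with variance at most one.

In case (a), call every square-integrable function of $Z$ and $\mathcal F$ admissible. In case (b), require in addition that it be a polynomial of degree at most $L$ in $Z$. Lemmas C.1 and C.2 provide an event $\mathcal G\in\mathcal F$ with $\mathbb P(\mathcal G)\to1$, and a sequence $\xi\to0$, such that

$$|\mathbb E(1_{\mathcal G}\,\eta_{ij}f)|\le\xi\|f\|_2\quad\text{for all }i,j\text{ and all admissible }f. \tag{14}$$

We may assume that $\mathcal R=\|\hat\psi-\psi\|_2$ is finite. Put $x_{ij}=(X_ic)_j$ and $S=\sum_{ij}x_{ij}\epsilon_{ij}-\psi$. Given $(X,Z,y)$ and the $a_i$, the variable $\psi$ is Gaussian with precision $1+\|x\|^2$ and some mean $\bar\psi$. Direct substitution gives $S=(1+\|x\|^2)(\bar\psi-\psi)$. Therefore $\mathbb E\{(\hat\psi-\psi)S\}=1$.

Split $S=S_0+S_1$, where

$$S_0=\sum_{ij}x_{ij}e_{ij}/s_i-\psi,\qquad S_1=\sum_{ij}x_{ij}\eta_{ij}.$$

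Then $\mathbb ES_0^2=NJ_0+1$ and $\mathbb E(1_{\mathcal G^c}S_1^2)\le N\,\mathbb P(\mathcal G^c)$.

Define $f_{ij}=\mathbb E\{(\hat\psi-\psi)x_{ij}\mid Z,e\}$. We have $y=\psi x+e$, and $(X,\psi)$ is independent of $(Z,a,\epsilon)$. In case (b), this averaging therefore acts only on the coefficients of the polynomial. Thus $f_{ij}$ is admissible in both cases. Bessel's inequality gives $\sum_{ij}\|f_{ij}\|_2^2\le\mathcal R^2$, so (14) implies

$$|\mathbb E\{1_{\mathcal G}(\hat\psi-\psi)S_1\}|=\Big|\sum_{ij}\mathbb E(1_{\mathcal G}\eta_{ij}f_{ij})\Big|\le\xi\sqrt N\,\mathcal R .$$

Combining these bounds,

$$1\le\mathcal R\,\big[\sqrt{NJ_0+1}+\sqrt N\{\xi+\mathbb P(\mathcal G^c)^{1/2}\}\big].$$

Since $J_0\ge1/(1+\kappa)$, the conclusion follows. ∎

### C.2 Correlation Bound for Arbitrary Functions

**Lemma C.1.** *In case (a), $\|\mathbb E(\eta_{ij}\mid Z,\mathcal F)\|_2\to0$. Hence (14) holds with $\mathcal G$ the whole sample space.*

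*Proof.* By symmetry, take $i=j=1$. Reveal $P_2,\dots,P_D$, which can only increase the norm. All directions then lie in a known copy of $\mathbb R^q$. Put $r=\lfloor m/2\rfloor\le q/2$. We first show that every unit vector $v$ computed from $(Z,\mathcal F)$, possibly with randomization, satisfies

$$\mathbb E\langle u_1,v\rangle^2\le C(n+m)/q. \tag{15}$$

Replace subject 1 by $r$ subjects whose directions $u^1,\dots,u^r$ form a uniform orthonormal basis of the range of $P_1$. Compute $v^l$ by using the $l$th of them as subject 1. Each pair $(u^l,v^l)$ has the law of $(u_1,v)$.

Compare this experiment with one in which all matrices $Z_i$ are replaced by independent standard Gaussian matrices. By (10), each row contributes $\frac12\mathbb E\log s_1$ to the Kullback–Leibler divergence. The total is at most $\frac12(n+r)m\log(1+\kappa)$.

In the comparison experiment the $v^l$ are independent of the basis. Given its predecessors, $u^l$ is uniform on the sphere of a subspace of dimension at least $q/2$. Comparing spherical and Gaussian moments gives $\mathbb E\exp\{(q/8)\sum_l\langle u^l,v^l\rangle^2\}\le2^{r/2}$ there. The Donsker–Varadhan inequality yields

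$$(qr/8)\,\mathbb E\langle u_1,v\rangle^2\le\tfrac12(n+r)m\log(1+\kappa)+r .$$

Since $m\le3r$, this proves (15).

Let $\mathcal O$ be generated by $\mathcal F$ and all rows of $Z$ except $z_{11}$. Let $u,u'$ be independent draws from the law of $u_1$ given $\mathcal O$. By (15), $\mathbb E|\langle u,u'\rangle|\to0$.

Given $(\mathcal O,u_1)$, the density of $z_{11}$ relative to the standard Gaussian law depends on $z_{11}$ only through $u_1^\top z_{11}$. The product of this density with $\eta_{11}$ is $h(u_1^\top z_{11})$, where $h$ has Gaussian mean zero. Its Gaussian $L^2$ norm $\|h\|$ is a locally bounded function of $(s_1,e_{11})$, and so is bounded in probability.

For standard Gaussian $z$, the Hermite expansion of $h$ gives $|\mathbb E_zh(u^\top z)h(u'^\top z)|\le\|h\|^2|\langle u,u'\rangle|$. Consequently,

$$\mathbb E\big\{|\mathbb E(\eta_{11}\mid\mathcal O,z_{11})|\ \big|\ \mathcal O\big\}=\mathbb E_z|\mathbb E_uh(u^\top z)|\le\|h\|\,\{\mathbb E(|\langle u,u'\rangle|\mid\mathcal O)\}^{1/2}=o_P(1).$$

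The conditional mean of $\eta_{11}$ thus tends to zero in probability. It also does so in $L^2$, because $\mathbb E\eta_{11}^4\le3$. ∎

### C.3 Correlation Bound for Low-Degree Polynomials

**Lemma C.2.** *In case (b), (14) holds with $\mathbb P(\mathcal G)\to1$ and $\xi\to0$.*

*Proof.* Until Step 4, expectations and norms of polynomials are conditional on $\mathcal F$. For a polynomial $f$ in $Z$, write $\bar f=\mathbb E(f\mid\mathcal F,\rho)$.

**Step 1: two differential identities.** Put $\alpha_i=\|a_i\|/\sqrt{s_i}\le1$ and $\zeta_i=\bar e_i+\sqrt{-1}\,g_i$, where $g_i$ is an auxiliary standard Gaussian vector. For $\Lambda\in\mathbb R^{m\times q^*}$, (10) gives

$$\mathbb E(e^{\langle\Lambda,Z_i\rangle}\mid a_i,e_i)=e^{\|\Lambda\|_F^2/2}\,\mathbb E_g\exp(\alpha_i\zeta_i^\top\Lambda u_i).$$

Inserting $\eta_{ij}$ on the left multiplies the right side by $-(\Lambda a_i)_j/s_i$.

The odd moments of $u_i$ vanish. Its even moments are

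$$\mathbb E\{(v^\top u_i)^{2\ell}\mid\rho\}=c_\ell(2\ell-1)!!\,(v^\top\rho v)^\ell,\qquad c_\ell=\prod_{l=0}^{\ell-1}\frac{r^D}{r^D+2l}\le1 .$$

After averaging over $u_i$, the two generating functions are $e^{\|\Lambda\|_F^2/2}\Phi_i(B)$ and $e^{\|\Lambda\|_F^2/2}\Phi_{ij}(B)$, where $B=\Lambda\rho\Lambda^\top$ and

$$\Phi_i(B)=1+\sum_{\ell\ge1}\frac{c_\ell\alpha_i^{2\ell}}{2^\ell\ell!}\,\mathbb E_g(\zeta_i^\top B\zeta_i)^\ell,$$

$$\Phi_{ij}(B)=-\frac1{\sqrt{s_i}}\sum_{\ell\ge1}\frac{c_\ell\alpha_i^{2\ell}}{2^{\ell-1}(\ell-1)!}\,\mathbb E_g\{(B\zeta_i)_j(\zeta_i^\top B\zeta_i)^{\ell-1}\}.$$

These are formal series $\sum_\ell\langle G_\ell,B^{\otimes\ell}\rangle$ with real, $\mathcal F$-measurable coefficient tensors. Put $\mu_i=\|\bar e_i\|^2+m$. Since $m\ge2$, we have $\mathbb E_g\|\zeta_i\|^{2\ell}\le\ell!\,\mu_i^\ell$. The $\ell$th coefficients of $\Phi_i$ and $\Phi_{ij}$ thus have Frobenius norms at most $(\mu_i/2)^\ell$ and $\mu_i^\ell$.

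Frobenius norms multiply under tensor products, and $\ell$ has $2^{\ell-1}$ compositions. The $\ell$th coefficients of $\log\Phi_i$ and $1/\Phi_i$ therefore have norm at most $\mu_i^\ell$, and that of $\Phi_{ij}/\Phi_i$ has norm at most $\ell\mu_i^\ell$. Denote the coefficients of $\log\Phi_i$ and $\Phi_{ij}/\Phi_i$ by $G_{i\ell}$ and $G_{ij\ell}$. Neither series has a constant term, and both coefficients have norm at most $(2\mu_i)^\ell$.

Let $\nabla_i^{2\ell}f$ be the tensor of derivatives of order $2\ell$ in the entries of $Z_i$. For $G\in(\mathbb R^m)^{\otimes2\ell}$, let $G\cdot\nabla_i^{2\ell}f$ denote contraction over the $2\ell$ row indices. This leaves $2\ell$ indices ranging over $\{1,\dots,q^*\}$. Define

$$\mathcal D_\ell f=\sum_iG_{i\ell}\cdot\nabla_i^{2\ell}f,\qquad\mathcal D_{ij\ell}f=G_{ij\ell}\cdot\nabla_i^{2\ell}f .$$

The expectation of a polynomial is obtained by substituting derivatives into the moment generating function and evaluating at zero. Subjects are independent given $(\mathcal F,\rho)$, so

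$$\bar f=\Big[\exp\Big\{\sum_i\big(\tfrac12\|\nabla_i\|_F^2+\log\Phi_i(\nabla_i\rho\nabla_i^\top)\big)\Big\}f\Big](0).$$

Only finitely many terms act on $f$, so $\bar f$ is a polynomial in $\rho$. Inserting $\eta_{ij}$ multiplies the operator by $(\Phi_{ij}/\Phi_i)(\nabla_i\rho\nabla_i^\top)$. For any derivative $\partial$ along a rotation of the projectors, it follows that

$$\partial\bar f=\sum_{\ell\ge1}\big\langle\partial(\rho^{\otimes\ell}),\overline{\mathcal D_\ell f}\big\rangle,\qquad\mathbb E(\eta_{ij}f\mid\mathcal F,\rho)=\sum_{\ell\ge1}\big\langle\rho^{\otimes\ell},\overline{\mathcal D_{ij\ell}f}\big\rangle. \tag{16}$$

For tensor-valued $f$, these identities apply entrywise.

**Step 2: norms of the operators.** A polynomial $p$ of degree at most $L$ in standard Gaussians satisfies $\mathbb E\|\nabla^{2\ell}p\|^2\le L^{2\ell}\mathbb Ep^2$, by its Hermite expansion. Given all $(a_i,e_i)$, the $Z_i$ are independent and Gaussian, and the covariance of $Z_i$ is at least $I/s_i$. Changing variables and averaging gives

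$$\sum_is_i^{-2\ell}\|\nabla_i^{2\ell}f\|_2^2\le L^{2\ell}\|f\|_2^2 .$$

Put $H_i=2s_i\mu_i$. The Cauchy–Schwarz inequality yields

$$\|\mathcal D_\ell f\|_2\le L^\ell\Big(\sum_iH_i^{2\ell}\Big)^{1/2}\|f\|_2,\qquad\|\mathcal D_{ij\ell}f\|_2\le(LH_i)^\ell\|f\|_2. \tag{17}$$

The variables $s_i$ and $\mu_i/m$ are independent and uniformly subexponential. Unconditionally, therefore, $\mathbb EH_i^{2\ell}\le(C_1L^2m)^{2\ell}$ for $\ell\le L$ and a constant $C_1$. Set

$$w=4L,\qquad x=C_1tL^3w^Dm/\sqrt{q^*}.$$

Since $r\asymp m^{1/D}$, condition (8) lets us choose $t\to\infty$ so slowly that

$$x\to0,\qquad\sqrt n\,x/r\to0. \tag{18}$$

Condition (8) also gives $L/q\to0$.

Let $\mathcal G$ be the event that $\sum_iH_i^{2\ell}\le n(C_1tL^2m)^{2\ell}$ for all $1\le\ell\le L$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le\sum_{\ell\ge1}t^{-2\ell}\to0$. On $\mathcal G$,

$$w^{D\ell}(q^*)^{-\ell/2}\|\mathcal D_\ell f\|_2\le\sqrt n\,x^\ell\|f\|_2. \tag{19}$$

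**Step 3: a contraction over diagrams.** Put $\iota=I_q/q$. A *diagram of size $k$* assigns to each mode a perfect matching of $\{1,\dots,2k\}$, with each pair marked live or dead. It defines a tensor $\mathsf T\in(\mathbb R^{q^*})^{\otimes2k}$ as follows. Each of the $2k$ indices has one component in $\{1,\dots,q\}$ for each mode. The entry of $\mathsf T$ is a product over all modes and pairs. A live pair of mode $d$ contributes the entry of $\rho_d$ at its two mode-$d$ components, and a dead pair contributes that of $\iota$.

Let $|\mathsf T|$ be the number of live pairs. For example, $\rho^{\otimes\ell}$ has size $\ell$ and $D\ell$ live pairs. We claim that on $\mathcal G$, for all sufficiently large $q$,

$$|\mathbb E\langle f,\mathsf T\rangle|\le w^{|\mathsf T|}(q^*)^{-k/2}\|f\|_2 \tag{20}$$

for every diagram of size $k$ and every tensor-valued polynomial $f$ with $\deg f+2k\le L$.

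Let $\Upsilon$ be the smallest factor on the right side that makes all the inequalities (20) true. It is finite, because there are finitely many such diagrams and each has $\|\mathsf T\|_F\le1$. A diagram without live pairs has $\|\mathsf T\|_F=(q^*)^{-k/2}$ and so satisfies (20).

Suppose now that $\mathsf T$ has a live pair in mode $d$. Let $A$ range over the elementary antisymmetric matrices $E_{ab}-E_{ba}$, $a<b$. Let $\partial_A$ be the derivative along $P_d\mapsto e^{sA}P_de^{-sA}$, and define

$$\{h_1,h_2\}=\frac1{2q}\sum_A\partial_Ah_1\,\partial_Ah_2 .$$

We use $\partial_A\rho_d=A\rho_d-\rho_dA$, $P_d^2=P_d$, and $\sum_AA_{ab}A_{ce}=\delta_{ac}\delta_{be}-\delta_{ae}\delta_{bc}$. Writing $\varrho=\rho_d$, these give $\sum_A\partial_A^2\varrho=-2q(\varrho-\iota)$ and

$$\{\varrho_{ab},\varrho_{ce}\}=\frac{\iota_{ac}\varrho_{be}+\iota_{ae}\varrho_{bc}+\iota_{bc}\varrho_{ae}+\iota_{be}\varrho_{ac}}{2r}-\frac{\varrho_{ac}\varrho_{be}+\varrho_{ae}\varrho_{bc}}q. \tag{21}$$

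The law of $P_d$ is rotation invariant. Integration by parts gives, for smooth functions $h$ of the projectors,

$$\mathbb E(\varrho_{ab}h)=\mathbb E(\iota_{ab}h)+\mathbb E\{\varrho_{ab},h\}. \tag{22}$$

By (21), taking the bracket of two live pairs produces six diagrams of the same size. Four have coefficient $1/(2r)$ and one fewer live pair. Two have coefficient $-1/q$ and the same number of live pairs. Their total weight, relative to that of the original diagram, is

$$\vartheta=\frac2{rw}+\frac2q\le\frac4r .$$

Apply (22) to the chosen live pair in $\mathbb E\langle f,\mathsf T\rangle=\mathbb E\langle\bar f,\mathsf T\rangle$, and use the product rule. Three kinds of terms arise. We bound each in units of $\Upsilon w^{|\mathsf T|}(q^*)^{-k/2}\|f\|_2$.

1. The first term in (22) makes the chosen pair dead. It contributes at most $1/w\le1/4$.
2. The bracket may act on another live pair of mode $d$. Since $k\le L/2$, these terms contribute at most $k\vartheta\le1/4+L/q$.
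3. The bracket may act on $\bar f$. By (16), this pairs $\mathcal D_\ell f$ with $\mathsf T\otimes\rho^{\otimes\ell}$, with a bracket between the chosen pair and one of the $\ell$ new pairs of mode $d$. The size rises by $\ell$ and the degree falls by at least $2\ell$, so the definition of $\Upsilon$ still applies. By (19), these terms contribute at most $\vartheta\sqrt n\sum_\ell\ell x^\ell$.

By (18), the third contribution is $o(1)$. The total is $1/2+o(1)$, uniformly over diagrams and over $\mathcal G$. For large $q$ we obtain $\Upsilon\le\max(1,3\Upsilon/4)$. Hence $\Upsilon\le1$, which is (20).

**Step 4: conclusion.** Combine the second identity in (16) with (17) and (20). On $\mathcal G$, every admissible $f$ satisfies

$$|\mathbb E(\eta_{ij}f\mid\mathcal F)|\le\sum_{1\le\ell\le L/2}\Big(\frac{w^DLH_i}{\sqrt{q^*}}\Big)^\ell\{\mathbb E(f^2\mid\mathcal F)\}^{1/2}.$$

Average over $\mathcal F$, using the Cauchy–Schwarz inequality and the moment bound for $H_i$. This gives (14) with $\xi=\sum_{\ell\ge1}x^\ell\to0$. ∎
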